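# A Short Convergence Proof for Solving Linear Equations in Clustered Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short proof is given of the theorem of Rai, Mou, and Anderson on solving $Ax=b$ in a clustered multi-agent system without aggregators. The theorem states that, if the equation is solvable and the undirected local and global graphs are connected, then the agents converge exponentially fast from any initial state to the parts of one solution. The original proof constructs an equilibrium and relies on a lemma about the eigenvalues and Jordan structure of a nonsymmetric matrix. Here the residuals are followed instead of the states. They obey a closed linear equation with a symmetric positive semidefinite matrix, and solvability makes them orthogonal to its kernel. They therefore decay exponentially, and one integration gives the theorem.**

## I. Introduction

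Distributed algorithms for linear equations allow a network to solve $Ax=b$ although no agent knows all of the data. When each agent holds complete rows, a solution can be reached by consensus [1]–[4], and several of the continuous-time algorithms are gradient flows. Wang, Mou, and Anderson [5] reduced each agent's data to a small block by combining consensus with conservation in clusters served by aggregators. Rai, Mou, and Anderson [6] then removed the aggregators and proved exponential convergence for solvable equations over connected undirected graphs [6, Theorem 3.4].

The proof in [6], the only one of this theorem known to us, follows the plan of [5]. It constructs an equilibrium, shows convergence to a set of equilibria, and examines that set. Convergence rests on a separate result, [6, Lemma 3.3], which says that the nonsymmetric system matrix has real nonpositive eigenvalues and that a zero eigenvalue is non-defective. A lemma of the same type underlies the least-squares algorithms of [7].

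In this paper, we prove the same theorem by differentiating the quantities that ought to vanish, namely the agents' residuals and the disagreements along local edges. The resulting proof is simpler in the following respects:

1) The only matrix to be analyzed is symmetric and positive semidefinite by inspection. The eigenvalue lemma is not needed, and no question of Jordan blocks arises.
2) No equilibrium has to be constructed and no equilibrium set has to be described. Solvability enters through a single inner product.

The ingredients have precedents. Following the residual instead of the unknown is classical in least squares, and following edge differences is the edge agreement viewpoint of [8]. The closest formulation is that of Srivastava and Cortés [9], whose algorithm evolves a solution state and a residual estimate by equations of the same form as those for $\mathbf x$ and $r$ below. Their Lyapunov proof allows directed graphs, but it assumes a large gain and a null-space condition, so it does not give the theorem of [6]. Our contribution is the observation that the residuals and edge differences *together* form a closed symmetric system, and the proof that follows from it.

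*Notations:* We write $\mathrm{col}\{\cdot\}$ for a vertical stack and $\mathrm{diag}\{\cdot\}$ for a block diagonal matrix. Blocks indexed by agents always appear in the same order. The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$.

## II. Problem Formulation

The setting is that of [6]. There are $p$ clusters, and $ij$ denotes agent $j\in\{1,\dots,p_i\}$ of cluster $i$. All communication links form an undirected global graph $\mathbb G$, and the links inside cluster $i$ form its local graph $\mathbb G_i$. The neighbors of agent $ij$ in these two graphs are $\mathcal N_{ij}$ and $\mathcal N^l_{ij}$, respectively.

The data $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ are divided among the clusters as

$$A=\begin{bmatrix}A_1&\cdots&A_p\end{bmatrix},\qquad b=\sum_{i=1}^p b_i,\qquad A_i\in\mathbb R^{m\times n_i}. \tag{1}$$

Each cluster divides the $m$ rows among its agents. Thus agent $ij$ has a selector matrix $E_{ij}$, with $\mathrm{col}\{E_{i1},\dots,E_{ip_i}\}=I_m$, and it knows $A_{ij}=E_{ij}A_i$ and $b_{ij}=E_{ij}b_i$. The selectors satisfy

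$$E_{ij}E_{ij}^\top=I,\qquad \sum_{j=1}^{p_i}E_{ij}^\top E_{ij}=I_m. \tag{2}$$

Agent $ij$ holds a solution state $x_{ij}(t)\in\mathbb R^{n_i}$. These states should converge to limits $x_{ij}^*$ that meet two conditions.

- Local consensus: in each cluster $i$,
$$x_{i1}^*=\dots=x_{ip_i}^*=x_i^*. \tag{3}$$
- Global conservation:
$$\sum_{i=1}^p(A_ix_i^*-b_i)=0, \tag{4}$$
which says that $x^*=\mathrm{col}\{x_1^*,\dots,x_p^*\}$ solves $Ax=b$.

## III. Main Results

The algorithm of [6] gives each agent a coordination state $z_{ij}\in\mathbb R^m$ and uses the update

$$\dot x_{ij}=-A_{ij}^\top\Big(A_{ij}x_{ij}-b_{ij}-E_{ij}\sum_{\bar i\bar k\in\mathcal N_{ij}}(z_{ij}-z_{\bar i\bar k})\Big)-\sum_{ik\in\mathcal N^l_{ij}}(x_{ij}-x_{ik}), \tag{5a}$$

$$\dot z_{ij}=E_{ij}^\top(A_{ij}x_{ij}-b_{ij})-\sum_{\bar i\bar k\in\mathcal N_{ij}}(z_{ij}-z_{\bar i\bar k}). \tag{5b}$$

We call the right-hand side of (5b) the *residual* $r_{ij}$ of agent $ij$. By (2), the large bracket in (5a) equals $E_{ij}r_{ij}$.

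The proof uses one elementary fact about differential equations.

**Lemma 3.1:** Let $S$ be symmetric positive semidefinite, and let $\lambda>0$ be a lower bound for its positive eigenvalues. If $\dot u=-Su$ and $u(0)\perp\ker S$, then $\|u(t)\|\le e^{-\lambda t}\|u(0)\|$ for $t\ge0$.

*Proof:* Expand $u$ in an orthonormal eigenbasis of $S$. A coordinate with eigenvalue $\mu$ is multiplied by $e^{-\mu t}$, and the coordinates with $\mu=0$ vanish. ■

**Theorem 3.2 ([6, Theorem 3.4]):** Assume that $Ax=b$ is solvable and that the undirected graphs $\mathbb G_1,\dots,\mathbb G_p$ and $\mathbb G$ are connected. Then, from any initial state, all $x_{ij}(t)$ and $z_{ij}(t)$ in (5) converge exponentially fast to constant vectors. The limits of the $x_{ij}$ satisfy (3) and (4), so that $Ax^*=b$.

*Proof:* We derive a symmetric equation for the residuals, show that they decay, and integrate.

**Step 1.** Let $\mathbf x$, $\mathbf z$, $r$ be the stacks of the $x_{ij}$, $z_{ij}$, $r_{ij}$, and put

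$$B=\mathrm{diag}\{E_{ij}^\top A_{ij}\},\qquad c=\mathrm{col}\{E_{ij}^\top b_{ij}\}.$$

Let $L$ be the block Laplacian of $\mathbb G$, so that $(L\mathbf z)_{ij}$ is the sum in (5b). It is symmetric, the blocks of $L\mathbf z$ add up to zero, and $\mathbf z^\top L\mathbf z$ is the sum of $\|z_{ij}-z_{\bar i\bar k}\|^2$ over the edges of $\mathbb G$. Let $D\mathbf x$ list the differences $x_{ij}-x_{ik}$, one for each local edge, so that $(D^\top D\mathbf x)_{ij}$ is the last sum in (5a). Then (5) reads

$$\dot{\mathbf x}=-B^\top r-D^\top D\mathbf x,\qquad \dot{\mathbf z}=r=B\mathbf x-c-L\mathbf z. \tag{6}$$

Define

$$u=\begin{bmatrix}r\\ D\mathbf x\end{bmatrix},\qquad C=\begin{bmatrix}B\\ D\end{bmatrix},\qquad S=CC^\top+\begin{bmatrix}L&0\\0&0\end{bmatrix}.$$

The matrix $S$ is symmetric positive semidefinite. By (6), we have $\dot{\mathbf x}=-C^\top u$, and hence

$$\dot u=C\dot{\mathbf x}-\begin{bmatrix}Lr\\0\end{bmatrix}=-Su. \tag{7}$$

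We also note that, for any $w=\mathrm{col}\{w_1,\dots,w_p\}\in\mathbb R^n$ and any $\mathbf z$, (1) and (2) give

$$\sum_{i,j}r_{ij}=\sum_{i,j}E_{ij}^\top E_{ij}(A_iw_i-b_i)=Aw-b\quad\text{if } x_{ij}=w_i \text{ for all } i,j. \tag{8}$$

**Step 2.** We show that $u\perp\ker S$ at every state. Take $v=\mathrm{col}\{\rho,\sigma\}\in\ker S$, partitioned like $u$. Then

$$0=v^\top Sv=\|C^\top v\|^2+\rho^\top L\rho.$$

So $C^\top v=0$, and since $\mathbb G$ is connected, all blocks of $\rho$ equal one vector $\rho_0$. In particular $L\rho=0$. Therefore

$$v^\top u=(C^\top v)^\top\mathbf x-(L\rho)^\top\mathbf z-\rho^\top c=-\rho^\top c$$

does not depend on the state. Evaluate it at $x_{ij}=y_i$, $\mathbf z=0$, where $y=\mathrm{col}\{y_1,\dots,y_p\}$ solves $Ay=b$. There $D\mathbf x=0$, and (8) gives

$$v^\top u=\rho_0^\top(Ay-b)=0.$$

Lemma 3.1 now applies to (7) and yields $\|u(t)\|\le e^{-\lambda t}\|u(0)\|$.

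**Step 3.** Since $\|\dot{\mathbf x}\|\le\|C\|\,\|u\|$ and $\|\dot{\mathbf z}\|\le\|u\|$, both velocities are integrable. The states thus have limits $\mathbf x^*$ and $\mathbf z^*$, and integration over $[t,\infty)$ gives

$$\|\mathbf x(t)-\mathbf x^*\|\le\frac{\|C\|\,\|u(0)\|}{\lambda}e^{-\lambda t},\qquad \|\mathbf z(t)-\mathbf z^*\|\le\frac{\|u(0)\|}{\lambda}e^{-\lambda t}. \tag{9}$$

By continuity, $u=0$ at the limit. There $D\mathbf x^*=0$, which is (3) because each $\mathbb G_i$ is connected. Also $r=0$, so (8) with $w=x^*$ gives $Ax^*=b$, which is (4). ■

*Remark 3.3:* The positive gains considered in [6] are covered as well. They multiply the local $x$-differences, the local $z$-differences, and the inter-cluster $z$-differences in (5) by $k_x$, $k_z^l$, and $k_z^g$, respectively. Replace $D$ by $\sqrt{k_x}\,D$ and $L$ by the Laplacian with edge weights $k_z^l$ and $k_z^g$. The proof is then unchanged.

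*Remark 3.4:* If $S\ne0$, its smallest positive eigenvalue $\lambda$ is the exact worst-case rate for the pair $(\mathbf x,\mathbf z)$. To see this, let $v=\mathrm{col}\{\rho,\sigma\}$ be a corresponding eigenvector and put

$$\mathbf x(t)=\mathbf x^*+e^{-\lambda t}C^\top v,\qquad \mathbf z(t)=\mathbf z^*-e^{-\lambda t}\rho.$$

Along this curve $u=e^{-\lambda t}Sv=\lambda e^{-\lambda t}v\neq0$, so the curve is a nonconstant solution of (6).

*Remark 3.5:* Multiplying the system matrix of (6) on the left by $\mathrm{diag}\{I,L\}$ also produces a symmetric matrix. As we recall, this device lies behind the eigenvalue lemma of [5]. It expresses (6) as a degenerate gradient flow of $\frac12\|u\|^2$. The multiplier is singular, however, so that route needs a further argument for the component of $\mathbf z$ in $\ker L$. Equation (7) is symmetric as it stands.

## IV. Numerical Example

The following example, which can be checked by hand, illustrates Step 2. Take one cluster of two adjacent agents, with $A=\mathrm{col}\{1,1\}$, $b=\mathrm{col}\{\beta_1,\beta_2\}$, and one row per agent. Then $u=\mathrm{col}\{r_{11},r_{12},x_{11}-x_{12}\}\in\mathbb R^5$ and

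$$S=\begin{bmatrix}2&0&-1&0&1\\0&1&0&-1&0\\-1&0&1&0&0\\0&-1&0&2&-1\\1&0&0&-1&2\end{bmatrix}.$$

The kernel of $S$ is spanned by $v=\mathrm{col}\{1,-1,1,-1,-1\}$, and $v^\top u=\beta_2-\beta_1$ at every state. Thus $u\perp\ker S$ exactly when $Ax=b$ is solvable.

Conjugating $S$ by the diagonal matrix with diagonal $v$ gives the Laplacian of a path on five vertices, whose eigenvalues are $2-2\cos(k\pi/5)$ for $k=0,\dots,4$. When $\beta_1=\beta_2$, the worst-case rate is therefore $\lambda=(3-\sqrt5)/2$.

## V. Conclusions

We have given a self-contained proof of the convergence theorem of [6] under its original assumptions of a solvable equation and connected undirected graphs. The proof consists of one differentiation, one orthogonality check, and one integration, and it also identifies the convergence rate. It uses the symmetry of the Laplacians in an essential way, and it does not address directed or time-varying networks.
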